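\documentclass[prr,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\T}{^{\top}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Feedback game of partial entropy productions near equilibrium:\\ generic division of labor between two subsystems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Subsystems that jointly perform a state transition in a time $\tau$ can trade off their partial entropy productions. We ask which outcome is selected when each subsystem minimizes its own dissipation plus a quadratic penalty for missing the target, and can react to the current distribution. We work in linear irreversible thermodynamics with linear feedback strategies. For two subsystems on any finite connected network, we prove that the subgame-perfect equilibrium converges as the penalties are scaled to infinity, and that the continuous trade-off collapses: each mode of the transition is carried by one subsystem alone or is split exactly in half. For almost every pair of penalty matrices no mode is split, and the modes are assigned by comparative advantage. Coordination can then reduce both dissipations simultaneously, by a factor of up to two and no more. For any number of subsystems we prove a local principle: the linearly stable divisions of labor are the nondegenerate local minima of the determinant of the dissipation. The $1/\tau$ law of dissipation, which always holds for two subsystems, fails in a symmetric example with five, where the decay is $\tau^{-13/15}$.
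\end{abstract}
\maketitle

\section{Introduction}

A machine made of several parts must distribute its task among them. In stochastic thermodynamics~\cite{schnakenberg,seifert}, the cost borne by each part is its partial entropy production~\cite{horowitz,hartich}. Optimal transport gives the least total cost of a transition of duration $\tau$~\cite{aurell,nakazato,vu}, and at fixed mobility this cost is proportional to $1/\tau$. The costs of the parts cannot in general be minimized together, and their Pareto front has been determined for bipartite jump and Langevin processes~\cite{kamijima1,kamijima2}.

Fujimoto and Ito~\cite{fujimoto} asked what happens when each part minimizes its own cost. For two binary subsystems near equilibrium they found a Nash equilibrium that moves continuously along a trade-off curve as the ratio of the penalties changes. Equal penalties give the minimum total entropy production. They left open how such trade-offs arise in more complex systems. In their game each player commits to a whole protocol in advance, and the equilibrium minimizes a weighted sum of the two dissipations and the error. A player therefore cannot exploit the fact that its partner would correct an error left behind.

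Players who can react are described by feedback Nash equilibria and coupled Riccati equations~\cite{starr,lukes,basar}. Feedback is known to aggravate free riding in scalar models~\cite{fershtman}, and the stationary entropy production of a two-agent feedback equilibrium was studied in Ref.~\cite{dey}. The problem of a precise transition, however, requires the long-time limit of the Riccati equations. This limit is understood for two players with a scalar state~\cite{weeren}, and under directionality or monotonicity assumptions~\cite{cirant,redaelli}. In higher dimensions, simulations of discrete-time games show cycles and nonconvergence~\cite{salizzoni}.

In this study, we determine the limit for the feedback version of the game of Ref.~\cite{fujimoto}, with two subsystems of arbitrary finite size. No symmetry, weak coupling or monotonicity is assumed. Although the cost is strictly convex and therefore favors sharing, the subsystems generically specialize completely. They do so according to the rule of comparative advantage, which in trade theory is derived from linear costs~\cite{dornbusch,jones}. The main tool is a Lyapunov function that involves both the cost matrices and the time-integrated flows. For more subsystems we obtain a local selection principle, and an example showing that the two-body convergence theorem does not extend to arbitrarily many subsystems.

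\section{Setup}

\subsection{Markov jump process in a multipartite model}

Consider $N$ subsystems whose joint states form a finite connected network with $n+1$ nodes. Each edge changes the state of exactly one subsystem. Let $\mathcal{E}_i$ be the edges of subsystem $i$, and let $\mathsf{B}_i$ be their incidence matrix. In linear irreversible thermodynamics~\cite{schnakenberg,fujimoto}, the distribution $p$ and the partial entropy productions satisfy
\begin{equation}
\frac{dp}{dt}=\sum_i\mathsf{B}_iJ_i,\qquad
\Sigma_i=\int_0^\tau dt\sum_{e\in\mathcal{E}_i}\alpha_eJ_e^2 .
\label{model}
\end{equation}
Here $J_i=(J_e)_{e\in\mathcal{E}_i}$ is the flow controlled by player $i$, and $\alpha_e>0$ is the reciprocal of the one-way equilibrium flux. We take Eq.~\eqref{model} as the model. All flows below are linear in the initial error, so for given parameters they are small when that error is small.

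Put $\mathsf{L}_i=\mathsf{B}_i\,\mathrm{diag}(\alpha_e^{-1})\mathsf{B}_i\T$ and $\mathsf{L}=\sum_i\mathsf{L}_i$. The matrix $\mathsf{L}$ is positive definite on the vectors with zero sum, which we identify with $\R^n$. For a target $p^{\rm f}$, define
\[
x=\mathsf{L}^{-1/2}(p-p^{\rm f}),\qquad L_i=\mathsf{L}^{-1/2}\mathsf{L}_i\mathsf{L}^{-1/2},\qquad S_i=L_i^{1/2}.
\]
Then $\sum_iL_i=I$. By least squares, the cheapest flow of subsystem $i$ that gives $x$ the velocity $S_iv_i$, with $v_i\in\ran L_i$, dissipates at the rate $|v_i|^2$. The model thus reduces to
\begin{equation}
\frac{dx}{dt}=\sum_iS_iv_i,\qquad x(0)=x_0,\qquad \Sigma_i=\int_0^\tau|v_i|^2dt .
\end{equation}
The least total entropy production needed to reach the target is $|x_0|^2/\tau$, attained by $v_i=-S_ix_0/\tau$.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $L^+$ for the pseudoinverse.

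\subsection{Game with feedback strategies}

Player $i$ minimizes
\begin{equation}
C_i=\Sigma_i+\lambda\,x(\tau)\T G_i\,x(\tau),
\end{equation}
where $\lambda>0$ and the penalty matrix $G_i$ is positive definite. Reference~\cite{fujimoto} takes $G_i=\lambda_iD$, where $D$ is the matrix of the chi-square divergence.

A strategy is a linear feedback law $v_i(t,x)$ with continuous coefficients. By an \emph{equilibrium} we mean a subgame-perfect one: each strategy is a best response from every time and every state. A best response to linear strategies solves a linear regulator problem, whose optimal feedback is unique. Hence, as is standard~\cite{lukes,basar}, an equilibrium exists exactly when
\begin{equation}
\frac{dP_i}{ds}=-P_iL_iP_i-\sum_{j\ne i}(P_iL_jP_j+P_jL_jP_i),\qquad P_i(0)=G_i,
\label{ric}
\end{equation}
is solvable on $[0,\lambda\tau]$. It is then unique, with $v_i=-\lambda S_iP_i(\lambda(\tau-t))x$. The quantities $\tau\Sigma_i$ depend on $\lambda$ and $\tau$ only through $\lambda\tau$, so the limits of large penalty and long duration coincide.

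For a constant $c>0$, put $A_i=(s+c)P_i$ and $u=\ln(1+s/c)$. With a prime denoting $d/du$,
\begin{equation}
A_i'=A_i-A_iK-K\T A_i+A_iL_iA_i,\qquad K:=\sum_jL_jA_j .
\label{flow}
\end{equation}
A limit of $A_i$ is a limit of $sP_i(s)$ and does not depend on $c$. Equation~\eqref{flow} preserves rank and positive semidefiniteness, because it is solved by $A_i=Z_iZ_i\T$ with $Z_i'=(\frac12I-K\T+\frac12A_iL_i)Z_i$. We record this as
\begin{equation}
Z_i'=-K\T Z_i+\tfrac12Z_i(I+V_i\T V_i),\qquad V_i:=S_iZ_i .
\label{Z}
\end{equation}

\section{Overview of main results}

Let first $N=2$, so that $L_2=I-L_1$. In this case $j$ always denotes the player other than $i$. A \emph{mode} is an eigenvector of $L_1$. Its eigenvalue $\theta\in[0,1]$ is the fraction of the mode carried by subsystem 1 when the total entropy production is minimized. A mode with $\theta=0$ or $1$ can be moved by only one subsystem, as is the case for a marginal distribution. We call the others \emph{correlation modes}.

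An \emph{assignment} is an orthogonal decomposition $\R^n=\cV_1\oplus\cV_2\oplus\cV_0$ into $L_1$-invariant subspaces with $\ker L_j\subset\cV_i$ for $i=1,2$. We denote its projectors by $\Pi_1,\Pi_2,\Pi_0$ and put
\begin{equation}
A_i^*=L_i^+\left(\Pi_i+\tfrac13\Pi_0\right).
\label{fixed}
\end{equation}

\begin{theorem}[Collapse of the trade-off]\label{T1}
Let $N=2$, with arbitrary positive definite $G_1,G_2$. The equilibrium exists for all $\lambda$ and $\tau$. There is an assignment, independent of $x_0$, such that $sP_i(s)\to A_i^*$. As $\lambda\tau\to\infty$,
\begin{equation}
\tau\Sigma_i\to x_0\T A_i^*x_0,\qquad
-\int_0^\tau S_iv_i\,dt\to\left(\Pi_i+\tfrac12\Pi_0\right)x_0 ,
\label{limits}
\end{equation}
and, for fixed $t/\tau<1$,
\begin{equation}
x(t)\to(1-t/\tau)(\Pi_1+\Pi_2)x_0+(1-t/\tau)^{2/3}\Pi_0x_0 .
\label{path}
\end{equation}
\end{theorem}

Thus there is a basis of modes in which each subsystem carries the fraction $0$, $1/2$ or $1$ of each mode. If the correlation modes have distinct eigenvalues, only finitely many outcomes are possible, however the penalties are tuned.

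\begin{theorem}[Comparative advantage]\label{T2}
Let $N=2$. For an open set of full measure of positive definite pairs $(G_1,G_2)$, the assignment has $\cV_0=0$, and there is $\theta_*\in(0,1)$ such that
\begin{equation}
\theta\ge\theta_*\ \text{ on }\cV_1,\qquad \theta\le\theta_*\ \text{ on }\cV_2 .
\label{threshold}
\end{equation}
Each value of $\dim\cV_1$ from $\dim\ker L_2$ to $\rank L_1$ occurs on a nonempty open set of penalties.
\end{theorem}

The cost of a mode for subsystem 2 is $\theta/(1-\theta)$ times its cost for subsystem 1. Equation~\eqref{threshold} orders the modes by this ratio and cuts the list once, as in the Ricardian model of trade~\cite{dornbusch}. The network fixes the order and the penalties select the cut.

For general $N$, a \emph{division of labor} $\cW$ is a direct sum $\R^n=\bigoplus_i\cW_i$ with $\cW_i\subset\ran L_i$. Its projectors $\Pi_i$ may be oblique. If subsystem $i$ carries $\Pi_ix_0$ at constant speed, it dissipates $x_0\T A_i^{\cW}x_0/\tau$, where $A_i^{\cW}=\Pi_i\T L_i^+\Pi_i$. Define
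\begin{equation}
\Phi(\cW)=\det\sum_iA_i^{\cW},
\end{equation}
regarded as a function of the subspaces with their dimensions fixed.

\begin{theorem}[Local selection for many subsystems]\label{T3}
For any $N$, the fixed points of Eq.~\eqref{flow} with $A_i\ge0$, $\sum_iA_i>0$ and $\sum_i\rank A_i=n$ are exactly the $A^{\cW}$ for which $\cW$ is a critical point of $\Phi$. Such a fixed point is linearly stable (all eigenvalues have negative real part) if and only if $\cW$ is a nondegenerate local minimum. In that case $\tau\Sigma_i\to x_0\T A_i^{\cW}x_0$ for a nonempty open set of penalties. If the Hessian of $\Phi$ has a negative direction, only a null set of penalties leads to $A^{\cW}$.
\end{theorem}

When all matrices are diagonal, $\Phi$ is the product of the costs of the modes. This is the product in Jones's criterion for the efficient specialization of many countries~\cite{jones}.

\begin{theorem}[Failure of the $1/\tau$ law]\label{T4}
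Consider five identical, independent and unbiased two-state subsystems. There are penalties arbitrarily close to $G_1=\dots=G_5=D$, and an initial error that subsystems $3,4,5$ could remove alone, for which the equilibrium exists for all $\lambda,\tau$ and
\[
\Sigma_1=\Sigma_2\sim C\lambda^{2/15}\tau^{-13/15}\qquad(\lambda\tau\to\infty),\quad C>0 .
\]
\end{theorem}

In this example subsystems 1 and 2 drive opposite flows that cancel. At fixed duration their dissipation diverges as the penalty grows. Theorem~\ref{T1} excludes such a divergence when $N=2$.

\section{Physical importance and examples}

\subsection{A thermodynamic prisoner's dilemma}

The feedback equilibrium can lie strictly above the Pareto front, and the size of the gap has a universal bound.

\begin{corollary}\label{C1}
Let $N=2$, and consider the limiting dissipations for an assignment with $\cV_0=0$ that satisfies Eq.~\eqref{threshold}. If $x_0$ has nonzero components along a correlation mode in $\cV_1$ and along one in $\cV_2$, some protocol reaches the target in the same time with smaller $\Sigma_1$ and smaller $\Sigma_2$. No protocol reaching the target in that time makes both less than half of their limiting values. The constant $1/2$ is sharp.
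\end{corollary}

\begin{proof}
Let $x_a$ be the components of $x_0$ in an orthonormal basis of modes adapted to the assignment. If subsystem 1 carries the fraction $w_a$ of mode $a$, the mode contributes at least $w_a^2x_a^2/\theta_a$ to $\tau\Sigma_1$ and $(1-w_a)^2x_a^2/(1-\theta_a)$ to $\tau\Sigma_2$. Equality holds at constant speed. Let each player hand over a fraction $\varepsilon$ of one correlation mode with $x_a\ne0$. Each gains at order $\varepsilon$ and loses at order $\varepsilon^2$, which proves the first claim.

Put $m_1=\theta_a/\theta_*$ and $m_2=(1-\theta_a)/(1-\theta_*)$. In any protocol, mode $a$ contributes at least $x_a^2/(m_1+m_2)$ to $\tau[\theta_*\Sigma_1+(1-\theta_*)\Sigma_2]$. In the limiting equilibrium it contributes $x_a^2/\max(m_1,m_2)$, which is at most twice as much.

For sharpness, take independent subsystems with two and three states and uniform rates. The two correlation modes have the same $\theta$. Diagonal penalties can give one to each player, by Eq.~\eqref{scalar} below. If $x_0$ is the sum of these two modes, the choice $w_a=1/2$ halves both dissipations.
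\end{proof}

\subsection{Example: weakly interacting subsystems}

Suppose that all $L_i$ and $G_i$ are diagonal. For a given mode, the entries $k_i$ of $L_iA_i$ obey
\begin{equation}
k_i'=k_i\Big(1+k_i-2\sum_lk_l\Big),\qquad \Big(\ln\frac{k_l}{k_i}\Big)'=k_l-k_i .
\label{scalar}
\end{equation}
If $k_i$ is initially the unique largest entry, it remains so, and $k_i[1-(2N-1)k_i]\le k_i'\le k_i(1-k_i)$. Hence $k_i$ is bounded away from $0$ and $\infty$, the other ratios $k_l/k_i$ tend to $0$, and $k_i\to1$. This is the mechanism of specialization. The player who would react most strongly near the deadline is relied upon earlier, and is eventually left with the whole mode.

For independent subsystems, the modes are products of single-subsystem relaxation modes. Let $\gamma_i\ge0$ be the relaxation rate of the $i$th factor. If $G_i=\lambda_iD$, with $D$ taken at the equilibrium distribution, then $k_i(0)\propto\lambda_i\gamma_i$.

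\begin{corollary}\label{C2}
For any number of independent subsystems with $G_i=\lambda_iD$, suppose that $\lambda_i\gamma_i$ has a unique maximizer for each mode. Then each mode is carried in the limit by its maximizer alone. After any sufficiently small change of the $\alpha_e$ and $G_i$, the limit is still a division of labor.
\end{corollary}

The last statement is proved in Appendix~\ref{many}.

\subsection{Example: the four-state model}

Consider the two binary subsystems of Ref.~\cite{fujimoto}, with $G_1=rD$, $G_2=D$ and $\gamma=\sum_{\mathcal{E}_1}\alpha_e/\sum_{\mathcal{E}_2}\alpha_e$. The limiting dissipations are written there as $\Sigma_i=\Sigma_i^{\min}+f_i\Sigma_{12}$, where $\Sigma_{12}=\Sigma_{\rm tot}^{\min}-\Sigma_1^{\min}-\Sigma_2^{\min}$. With commitment, $f_1=r^2(1+\gamma)/(r+\gamma)^2$ and $f_2=\gamma(1+\gamma)/(r+\gamma)^2$. Feedback turns these curves into step functions.

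\begin{corollary}\label{C3}
In the four-state model with feedback, there is a finite nonempty set of ratios $r$ at which
\[
(f_1,f_2)=\tfrac13(1+\gamma,\,1+\gamma^{-1}).
\]
On each complementary interval, $(f_1,f_2)$ is constant and equals $(1+\gamma,0)$ or $(0,1+\gamma^{-1})$. The first value holds for large $r$ and the second for small $r$.
\end{corollary}

The proof is in Appendix~\ref{four}. Since $f_1+f_2>1$ in all three cases, no ratio attains the minimum total entropy production when $\Sigma_{12}>0$. Moreover, all but finitely many ratios place the whole cost of the correlation on one subsystem. With commitment this requires $r\to0$ or $r\to\infty$.

\section{Feedback equilibrium solution for two subsystems}

In this section and the next, $N=2$ and $\lambda=1$. Choose $c$ such that $G_1,G_2\ge I/c$.

Parametrize the equilibrium path by the remaining time $\sigma$. Along it, $dx/d\sigma=\sum_iL_iP_ix$ and $d(x\T P_ix)/d\sigma=|S_iP_ix|^2$. For the path that passes through $x$ at $\sigma=s$, let $\Psi(s)x$ be the final error, and let $H_i(s)x=\int_0^sS_iP_i(\sigma)x(\sigma)\,d\sigma$. Integration and the Cauchy--Schwarz inequality give
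\begin{equation}
\Psi+S_1H_1+S_2H_2=I,\qquad P_i\ge\frac{H_i\T H_i}{s}+\Psi\T G_i\Psi .
\label{budget}
\end{equation}
Differentiation gives
\begin{equation}
H_i'=S_iA_i-H_iK .
\label{H}
\end{equation}

\begin{lemma}\label{L1}
The solution of Eq.~\eqref{ric} exists for all $s\ge0$, and $I\le A_1+A_2\le MI$ for some constant $M$. Moreover, $s\|\Psi(s)\|^2\to0$, and each ordered eigenvalue of $A_i$ either tends to zero or stays bounded away from zero.
\end{lemma}

The proof is in Appendix~\ref{bounds}. Thus $z(u)=(A_1,A_2,H_1,H_2)$ is a bounded orbit of the autonomous system \eqref{flow}, \eqref{H}. Its $\omega$-limit set $\Omega$ is compact, connected and invariant. On $\Omega$, the ranks $n_i=\rank A_i$ are constant, and
\begin{equation}
A_1+A_2\ge I,\qquad H_i\T H_i\le A_i,\qquad S_1H_1+S_2H_2=I .
\label{omega}
\end{equation}

Let $\Delta_i$ be the coefficient of $\xi^{n_i}$ in $\det(\xi A_i+A_j)$. It is the leading coefficient, and it is positive because $A_j$ is positive definite on $\ker A_i$. Define
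\begin{equation}
F=\frac12\ln(\Delta_1\Delta_2)+\frac23\sum_{i=1}^2\tr\left(H_iA_i^+H_i\T\right).
\label{F}
\end{equation}
This function is continuous on $\Omega$, since the ranks are constant there.

Let $\mathcal{F}$ be the set of points with $A_i=A_i^*$ for some assignment and $H_i=S_iA_i^*K^{-1}$, where now $K=I-\frac13\Pi_0$. They are fixed points by Eqs.~\eqref{scalar} and \eqref{H}.

\begin{lemma}\label{L2}
Along orbits in $\Omega$ we have $F'\le0$, with equality only at points of $\mathcal{F}$.
\end{lemma}

This is the central calculation, given in Appendix~\ref{lyap}. Since $F$ is monotone only on $\Omega$, we apply it through a standard level-set argument~\cite{benaim}.

\begin{lemma}\label{L3}
$\Omega\subset\mathcal{F}$.
\end{lemma}

\begin{proof}
The set $\mathcal{F}$ consists of finitely many orbits of the compact group $\mathcal{O}$ of orthogonal matrices commuting with $L_1$, acting by conjugation. Formula~\eqref{F} is invariant under $\mathcal{O}$, so $F(\Omega\cap\mathcal{F})$ is finite.

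Suppose that $F$ is not constant on $\Omega$. Choose $F_0$ outside this finite set with $\min_\Omega F<F_0<\max_\Omega F$, and extend $F$ continuously from $\Omega$ to the whole space. By Lemma~\ref{L2}, the time-one map sends $\Omega\cap\{F\le F_0\}$ into $\{F<F_0\}$. By compactness, for all large $u$, the inequality $F(z(u))\le F_0$ implies $F(z(u+1))<F_0$. Hence there is $u_0$ with $F(z(u_0+k))\le F_0$ for all integers $k\ge0$.

Every point of $\Omega$ is reached within time one from a limit point of this sequence. Therefore $F\le F_0$ on $\Omega$, a contradiction. So $F$ is constant on $\Omega$, and Lemma~\ref{L2} gives the claim.
\end{proof}

\section{Partial entropy productions in the limit of large penalty}

We use the stable manifold theorem in the following form~\cite{hps}. Let $\mathcal{M}$ be a compact connected manifold of fixed points of a smooth flow. Suppose that at each of its points the linearization has exactly $\dim\mathcal{M}$ eigenvalues on the imaginary axis and $m$ with positive real part, counted with multiplicity. Then the forward orbits that stay close to $\mathcal{M}$ lie in a $C^1$ submanifold of codimension $m$, and each converges to a single point of $\mathcal{M}$. If $m=0$, then $\mathcal{M}$ attracts a neighborhood.

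Consider a fixed point of Eq.~\eqref{flow} at which all $A_i$ and $L_i$ are diagonal, with entries $A_i^a$ and $L_i^a$. For any $N$, the linearization decouples over the pairs $a\le b$:
\begin{equation}
(\delta A_i^{ab})'=(1-K^a-K^b)\,\delta A_i^{ab}-\sum_{l\ne i}(A_i^aL_l^a+A_i^bL_l^b)\,\delta A_l^{ab}.
\label{lin}
\end{equation}
For the fixed point \eqref{fixed}, say that a mode has type $1$, $2$ or $0$ according to the subspace containing it. Put $\rho_a=(1-\theta_a)/\theta_a\in[0,\infty]$. The $2\times2$ blocks of Eq.~\eqref{lin} have the following eigenvalues:
\begin{equation}
\begin{array}{c|c}
\text{types of }(a,b)&\text{eigenvalues}\\ \hline
(1,1),\ (2,2)&-1,\ -1\\
(1,2)&-1\pm\sqrt{\rho_a/\rho_b}\\
(1,0),\ (0,2)&\frac13\big(-2\pm\sqrt{1+3\rho_a/\rho_b}\big)\\
(0,0)&\frac13\big(-1\pm(\rho_a+\rho_b)/\sqrt{\rho_a\rho_b}\big)
\end{array}
\label{table}
\end{equation}
All ratios are finite, because $\ker L_j\subset\cV_i$.

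\begin{proof}[Proof of Theorem~\ref{T1}]
By Lemma~\ref{L3}, $(A_1,A_2)$ approaches one connected component $\mathcal{M}$ of an $\mathcal{O}$-orbit of fixed points. In Eq.~\eqref{table}, a zero eigenvalue occurs exactly once for each pair of modes with different types and equal $\theta$. Rotations of these pairs form a basis of the tangent space of $\mathcal{M}$. The stable manifold theorem therefore gives $A_i\to A_i^*$ for a single assignment.

It follows that $\Omega$ is one point, and $S_iH_i\to L_iA_i^*K^{-1}=\Pi_i+\frac12\Pi_0$. Also $\Sigma_i=x_0\T(P_i-\Psi\T G_i\Psi)x_0$ at $s=\tau$, and $\tau\|\Psi(\tau)\|^2\to0$. This proves Eq.~\eqref{limits}. Finally, the path satisfies $x'=Kx$ with $K\to I-\frac13\Pi_0$. Integrating backward over a $u$-interval whose length tends to $-\ln(1-t/\tau)$ gives Eq.~\eqref{path}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
The limit does not depend on $c$, so take $c=1$ and $A_i(0)=G_i$. A mode of type $0$ gives the eigenvalue $1/3$ in Eq.~\eqref{table}, with $a=b$. If $\cV_0=0$, a positive eigenvalue occurs exactly when some mode of type 1 has smaller $\theta$ than some mode of type 2. Thus $m=0$ exactly when $\cV_0=0$ and Eq.~\eqref{threshold} holds.

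There are finitely many components $\mathcal{M}$. If $m>0$, the basin is contained in the preimages, at integer times, of a submanifold of positive codimension, and so has measure zero. If $m=0$, the basin is open and contains the positive definite pairs $A_i^*+\varepsilon I$ for small $\varepsilon>0$. Every stated dimension is realized by a component with $m=0$. By Theorem~\ref{T1}, the basins cover all positive definite pairs.
\end{proof}

\section{Conclusion and discussion}

The ability to react changes the outcome of thermodynamic competition. In linear irreversible thermodynamics, two subsystems that use linear feedback and face large penalties generically divide the modes of their task according to comparative advantage. The distribution then follows the same straight path as in optimal transport, by Eq.~\eqref{path}. The excess dissipation is due entirely to cyclic flows and cannot be seen in the time evolution of the distribution.

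Two limits of these results should be noted. First, genericity in Theorem~\ref{T2} refers to pairs of penalty matrices. Proportional penalties form a null set, and they are covered by Theorem~\ref{T1} and Corollaries~\ref{C2} and~\ref{C3} instead. Second, Theorem~\ref{T3} is local, and we have not proved global convergence for $N\ge3$. Theorem~\ref{T4} shows that it can fail, but the example relies on an exact symmetry. Whether almost all penalties lead to a division of labor for every $N$ remains open, as do the cases of nonlinear strategies and of dynamics far from equilibrium.

\appendix

\section{Bounds on the equilibrium solution}\label{bounds}

We prove Lemma~\ref{L1}, working at first on the maximal interval of existence, where $A_i>0$.

\emph{Lower bounds.} Let $E_i$ be the orthogonal projector onto $\ker L_j$. Equation~\eqref{budget} gives $E_ix=E_i\Psi x+E_iH_ix$. Since the block matrix $(S_1\ S_2)$ has norm one, it also gives $|x|\le|\Psi x|+(\sum_i|H_ix|^2)^{1/2}$. The second part of Eq.~\eqref{budget} and the Cauchy--Schwarz inequality now yield
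\[
A_i\ge E_i,\qquad A_1+A_2\ge I .
\]

\emph{Upper bound.} Put $\eta_i=\tr L_jA_i$. From Eq.~\eqref{flow},
\begin{equation}
\eta_i'=\eta_i-\tr(L_jA_iL_iA_i)-2\tr(A_iL_jA_jL_j).
\label{eta}
\end{equation}
Let $\theta_0$ be the smallest nonzero eigenvalue of $L_1$ or $L_2$. Put $R=L_j-E_j$ and $g=\tr RA_i$. Since $0\le R\le L_j$ and $\theta_0R\le L_i$, the first trace in Eq.~\eqref{eta} is at least $\theta_0\tr(RA_iRA_i)\ge\theta_0g^2/n$. Since $L_jA_jL_j\ge E_j$, the second is at least $\eta_i-g$. Hence
\[
\eta_i'\le-\eta_i+2g-\theta_0g^2/n\le-\eta_i+n/\theta_0 ,
\]
and $\eta_i$ is bounded.

Next put $k=\tr K$. We have
\[
k'=k-\sum_i\tr(L_iA_iL_iA_i)-4\tr\left[(S_1A_1S_2)(S_2A_2S_1)\right].
\]
Because $|S_iA_iS_j|^2\le\eta_i\tr L_iA_i$, it follows that $k'\le(1+2\sqrt{\eta_1\eta_2})k-k^2/(2n)$. So $\tr(A_1+A_2)=k+\eta_1+\eta_2$ is bounded by a constant $M$, and the solution is global.

\emph{Final error.} Let $\Gamma(u,u_0)$ be the propagator of $y'=(K-\frac12I)y$. Put $h=y\T(A_1+A_2)y-\frac12|y|^2$, so that $\frac12|y|^2\le h\le M|y|^2$. Then
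\[
h'=\sum_i|S_iA_iy|^2-y\T Ky+\tfrac12|y|^2\ge|Ky|^2-y\T Ky+\tfrac12|y|^2\ge\tfrac14|y|^2 .
\]
Consequently, for $u\ge u_0$,
\begin{equation}
|\Gamma(u,u_0)y|^2\ge\frac{e^{(u-u_0)/(4M)}}{2M}|y|^2 .
\label{expand}
\end{equation}
Along an equilibrium path, $y=x/\sqrt{s+c}$ solves this linear equation. Thus $(s+c)\|\Psi\|^2\le2Mc\,e^{-u/(4M)}\to0$.

\emph{Eigenvalues.} The inverse $Q=A_i^{-1}$ satisfies $Q'=(K-\frac12I)Q+Q(K-\frac12I)\T-L_i$. Choose $\ell$ with $e^{\ell/(4M)}=8M$. Since $K$ is bounded, variation of constants gives a constant $C$ such that
\[
Q(u+\sigma)\ge\Gamma(u+\sigma,u)\,Q(u)\,\Gamma(u+\sigma,u)\T-CI\qquad(u\ge0,\ 0\le\sigma\le\ell).
\]
Let $\mu$ be any ordered eigenvalue of $Q$. The min--max principle and Eq.~\eqref{expand} give $\mu(u+\ell)\ge4\mu(u)-C$ and $\mu(u+\sigma)\ge\mu(u)/(2M)-C$. Hence either $\mu\le C$ at all times or $\mu\to\infty$. \qed

\section{Calculation of the Lyapunov function}\label{lyap}

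We prove Lemma~\ref{L2}. Along an orbit in $\Omega$, write $A_i=Z_iZ_i\T$, where $Z_i$ is an injective $n\times n_i$ matrix solving Eq.~\eqref{Z}. By Eq.~\eqref{omega}, $H_i=U_iZ_i\T$ for a unique $U_i$, and $\|U_i\|\le1$. The traces in Eq.~\eqref{F} equal $|U_i|^2$. Equations~\eqref{Z} and \eqref{H} give
\begin{equation}
U_i'=V_i-\tfrac12U_i(I+V_i\T V_i).
\label{U}
\end{equation}
Let $\pi_i$ be the orthogonal projector of $\R^{n_i}$ onto $\{w:Z_iw\in\ran Z_j\}$, and put $\bar\pi_i=I-\pi_i$. Both $\pi_i$ have rank $d=n_1+n_2-n$, and $\sum_i(n_i-d)=n-d$.

\emph{The determinants.} Let $O_\xi$ be the orthogonal projector onto the row space of $(\sqrt\xi Z_1\ \ Z_2)$. Equation~\eqref{flow} gives
\[
[\ln\det(\xi A_1+A_2)]'=n-2\tr K+\tr\left[O_\xi\,(V_1\T V_1\oplus V_2\T V_2)\right].
\]
The kernel of $O_\xi$ is $\{(w_1/\sqrt\xi,w_2):Z_1w_1+Z_2w_2=0\}$, so $O_\xi\to I\oplus\bar\pi_2$ as $\xi\to\infty$. The left side tends to $(\ln\Delta_1)'$. Since $\tr K=\sum_i|V_i|^2$, we obtain $(\ln\Delta_1)'=n-\sum_i|V_i|^2-|V_2\pi_2|^2$. By symmetry,
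\begin{equation}
\tfrac12[\ln(\Delta_1\Delta_2)]'=n-\sum_i\left(|V_i\bar\pi_i|^2+\tfrac32|V_i\pi_i|^2\right).
\label{det}
\end{equation}

\emph{The integrated flows.} Put $W_i=S_iU_i$ and $T_i=U_i\T V_i=W_i\T Z_i$. By Eq.~\eqref{omega}, $Z_1W_1\T+Z_2W_2\T=I$. Hence
\begin{equation}
\tr T_1+\tr T_2=n,\qquad Z_i(I-T_i)=Z_jW_j\T Z_i .
\label{T}
\end{equation}
The second identity implies $\bar\pi_iT_i=\bar\pi_i$. So the eigenvalues of $T_i$ are $1$, repeated $n_i-d$ times, together with the eigenvalues $\zeta_{i1},\dots,\zeta_{id}\in\mathbb{C}$ of its restriction to $\ran\pi_i$. Moreover,
\begin{equation}
\sum_i\tr\bar\pi_iT_i=n-d,\qquad \sum_i\tr\pi_iT_i=\sum_{i,k}\zeta_{ik}=d .
\label{traces}
\end{equation}
The matrix $V_iU_i\T$ has the same nonzero eigenvalues as $T_i$. By Schur's inequality, its squared Frobenius norm is at least the sum of their squared moduli. Thus
\[
\sum_i|V_iU_i\T|^2\ge n-d+\sum_{i,k}|\zeta_{ik}|^2=n-\frac d2+\sum_{i,k}\left|\zeta_{ik}-\tfrac12\right|^2 .
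\]
Equation~\eqref{U} gives $(|U_i|^2)'=2\tr T_i-|U_i|^2-|V_iU_i\T|^2$. Therefore
\begin{equation}
\sum_i(|U_i|^2)'\le n+\frac d2-\sum_i|U_i|^2-\sum_{i,k}\left|\zeta_{ik}-\tfrac12\right|^2 .
\label{norm}
\end{equation}

\emph{Sum of squares.} Add $2/3$ of Eq.~\eqref{norm} to Eq.~\eqref{det}, and complete the squares using Eq.~\eqref{traces}. The result is
\begin{equation}
F'\le-\sum_i\Big[\,|(V_i-U_i)\bar\pi_i|^2+\tfrac32\left|(V_i-\tfrac23U_i)\pi_i\right|^2
+\tfrac13\left(n_i-d-|U_i\bar\pi_i|^2\right)+\tfrac23\sum_k\left|\zeta_{ik}-\tfrac12\right|^2\Big].
\label{sos}
\end{equation}
Every term in the bracket is nonnegative, the third because $\|U_i\|\le1$.

\emph{Equality.} Suppose that $F'=0$. The first two terms give $V_i=U_i\Lambda_i$, where $\Lambda_i=\bar\pi_i+\frac23\pi_i$. The third term and $\|U_i\|\le1$ give $U_i\T U_i\bar\pi_i=\bar\pi_i$. Hence $T_i=U_i\T U_i\Lambda_i$ is symmetric and commutes with $\pi_i$. The fourth term then gives $T_i=\bar\pi_i+\frac12\pi_i$.

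Define $\cV_i=\ran(Z_i\bar\pi_i)$ and $\cV_0=\ran Z_1\cap\ran Z_2$. Their direct sum is $\R^n$. We have $A_iL_i=Z_i\Lambda_iW_i\T$, so $A_iL_iZ_i=Z_i(\bar\pi_i+\frac13\pi_i)$. Also $W_i\T Z_j\bar\pi_j=0$ by Eq.~\eqref{T}. Thus $A_iL_i$ acts as $1$, $\frac13$ and $0$ on $\cV_i$, $\cV_0$ and $\cV_j$, respectively.

Since $L_iA_iL_i$ is symmetric, these three eigenspaces are orthogonal for the bilinear form $L_i$. This holds for both $i$, and $L_1+L_2=I$. So the spaces are orthogonal and invariant under both $L_i$. The matrix $L_i$ is injective on $\cV_i\oplus\cV_0=\ran A_i$. The decomposition is therefore an assignment, and $A_i=A_i^*$. Finally, $K=I-\frac13\Pi_0$ and $KZ_i=Z_i\Lambda_i$, so $H_iK=U_i\Lambda_iZ_i\T=S_iA_i$. The point belongs to $\mathcal{F}$. \qed

\section{Dependence on the penalty ratio in the four-state model}\label{four}

We first show that, on any network with $N=2$, subsystem 1 takes all correlation modes if
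\begin{equation}
\|G_1^{-1}\|\tr G_2\le\theta_0^2/16 .
\label{takeover}
\end{equation}
Here we choose $c=\|G_1^{-1}\|/\theta_0$, so that $\eta_2(0)\le\theta_0/16$. Let $x=S_1w$ for a unit vector $w\in\ran L_1$. Applying $S_1^+$ to the first part of Eq.~\eqref{budget}, and then using the second part, gives
\[
1\le|H_1x|+\theta_0^{-1/2}\left(|\Psi x|+|H_2x|\right)\le\sqrt{x\T A_1x}+\sqrt{\eta_2/\theta_0}\,.
\]
As long as $\eta_2\le\theta_0/16$, we thus have $L_1A_1L_1\ge\frac9{16}L_1$, and Eq.~\eqref{eta} gives $\eta_2'\le-\eta_2/8$. Hence $\eta_2\to0$, which means $\cV_2\oplus\cV_0\subset\ker L_1$.

We now prove Corollary~\ref{C3}. The network is a four-cycle, so $n=3$ and both $L_i$ have rank two. Regard the $\alpha_e$ as resistances with sum $\alpha$. The effective resistance across $e$ is $\alpha_e(1-\alpha_e/\alpha)$, so $\tr L_1=\sum_{e\in\mathcal{E}_1}(1-\alpha_e/\alpha)=1+1/(1+\gamma)$. The modes therefore have $\theta=1$, $0$ and $1/(1+\gamma)$. The squares of the corresponding components of $x_0$ are $\tau\Sigma_1^{\min}$, $\tau\Sigma_2^{\min}$ and $\tau\Sigma_{12}$. There are three assignments, and Theorem~\ref{T1} gives the three stated values.

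By Eq.~\eqref{table}, two of the fixed points are sinks, and the shared one is a hyperbolic saddle with one unstable direction. By Eq.~\eqref{scalar}, the two branches of its unstable manifold run to the two sinks. Every point near the saddle therefore lies on its local stable manifold or in the basin of a sink. That manifold is a real analytic hypersurface, because the vector field is analytic~\cite{coddington}.

The set $\mathcal{N}$ of ratios leading to the saddle is thus closed, and near each of its points it is the zero set of an analytic function of $r$. Its accumulation points form an open and closed subset of $(0,\infty)$. By Eq.~\eqref{takeover} and its counterpart for subsystem 2, large and small $r$ lead to different sinks. So $\mathcal{N}$ is compact and has no accumulation points, and it is nonempty by connectedness. Outside $\mathcal{N}$ the outcome is locally constant. \qed

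\section{Calculations for many subsystems}\label{many}

\begin{proof}[Proof of Theorem~\ref{T3}]
Under the stated conditions, the square matrix $Z=(Z_1\ \cdots\ Z_N)$ is invertible. Let $W=(W_1\ \cdots\ W_N)=(Z^{-1})\T$. Then $KW_i=L_iZ_i$, and Eq.~\eqref{Z} becomes
\begin{equation}
W_i'=L_iZ_i-\tfrac12W_i(I+V_i\T V_i).
\label{W}
\end{equation}
At a fixed point of Eq.~\eqref{flow}, $Z_i'=Z_i\omega_i$ with $\omega_i$ antisymmetric. But $\omega_i=W_i\T Z_i'=\frac12(I-V_i\T V_i)$ is symmetric. Hence $\omega_i=0$, $V_i\T V_i=I$ and $W_i=L_iZ_i$. Conversely, $W_i=L_iZ_i$ for all $i$ implies $V_i\T V_i=I$ and $W'=0$. At such a point $K=I$.

If $\ran W_i\subset\ran L_i$, write $W_i=S_iU_i$ with $\ran U_i\subset\ran L_i$, and put $\cW_i=\ran W_i$. Then $\Pi_i=W_iZ_i\T$ and $A_i^{\cW}=Z_iU_i\T U_iZ_i\T$, so
\[
\tfrac12\ln\Phi=\tfrac12\sum_i\ln\det(U_i\T U_i)-\ln|\det W| .
\]
The gradient with respect to $U_i$ is $U_i(U_i\T U_i)^{-1}-V_i$. With the bases normalized by $U_i\T U_i=I$, it vanishes exactly when $U_i=V_i$, that is, $W_i=L_iZ_i$. This identifies the fixed points.

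To find the spectrum, consider three nested invariant manifolds through the fixed point: the matrices with the same ranks; those that also have $\ran W_i\subset\ran L_i$; and those with the same subspaces $\cW_i$. Their tangent spaces make the linearization block triangular, with four diagonal blocks.
\begin{enumerate}
\item Transverse to the first manifold, the compression of $\delta A_i$ to $\ker A_i$ has eigenvalue $-1$, by Eq.~\eqref{flow} and $K=I$.
\item Transverse to the second within the first, the component of $\delta W_i$ in $\ker L_i$ has eigenvalue $-1$, by Eq.~\eqref{W}.
\item Transverse to the third within the second, take $U_i\T\delta U_i=0$. By Eq.~\eqref{W}, the part of $\delta U_i'$ orthogonal to $U_i$ equals that of $\delta V_i-\delta U_i$. By the gradient formula, this block is minus the Hessian of $\frac12\ln\Phi$.
\item On the third, write $W_i=W_i^*g_i$, where $W^*$ is the fixed point. Equation~\eqref{W} gives $g_i'=\frac12[(g_i^{-1})\T-g_i]$, so $(g_ig_i\T)'=I-g_ig_i\T$. The eigenvalue is again $-1$.
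\end{enumerate}
This proves the stability criterion.

A linearly stable point has an open basin, which contains positive definite penalties. In this basin $K\to I$, so the final error is $O(s^{-1+\varepsilon})$ for every $\varepsilon>0$. The penalty term is then $o(1/s)$, which gives the limit of $\tau\Sigma_i$. If the Hessian has a negative direction, the linearization has a positive eigenvalue. Orbits converging to the point then eventually lie in its local center-stable manifold, which has positive codimension~\cite{hps}, so they form a null set.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C2}]
Convergence for independent subsystems follows from Eq.~\eqref{scalar}. At the limit, Eq.~\eqref{lin} has the eigenvalues $-1$ and
\[
-1\pm\sqrt{L_l^aL_i^b/(L_i^aL_l^b)},
\]
where mode $a$ belongs to $i$ and mode $b$ to $l\ne i$. These are negative, because $\lambda_lL_l^a<\lambda_iL_i^a$ and $\lambda_iL_i^b<\lambda_lL_l^b$. By Theorem~\ref{T3}, the limit is a nondegenerate local minimum of $\Phi$. It persists under small changes of the $\alpha_e$, which preserve the ranks of the $L_i$. Convergence to a hyperbolic sink is an open condition on the vector field and the initial data, which proves the claim.
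\end{proof}

\begin{proof}[Proof of Theorem~\ref{T4}]
Equation~\eqref{ric} keeps its form under linear changes of coordinates. Use the Walsh basis $e_a$, indexed by the nonempty subsets $a\subset\{1,\dots,5\}$. In suitable units, $D=I$ and $L_i$ is diagonal, with entry $1$ if $i\in a$ and $0$ otherwise. Fix $a=\{1,2\}$, $b=\{3,4,5\}$ and $0<\varepsilon<1$, and take
\[
G_{1,2}=I\pm\varepsilon(e_ae_b\T+e_be_a\T),\qquad G_3=G_4=G_5=I .
\]
The other modes decouple, with positive nonincreasing solutions. On the span of $e_a$ and $e_b$, the solution has the form
\[
P_{1,2}=\begin{pmatrix}g&\pm q\\ \pm q&h\end{pmatrix},\qquad P_3=P_4=P_5=\begin{pmatrix}m&0\\0&w\end{pmatrix},\qquad \sum_iL_iP_i=\begin{pmatrix}2g&0\\0&3w\end{pmatrix}.
\]
With a dot denoting $d/ds$, Eq.~\eqref{ric} reads
\[
\dot g=-3g^2,\quad \dot w=-5w^2,\quad \dot q=-(g+3w)q,\quad \dot h=q^2-6wh,\quad \dot m=-4gm .
\]
The solution is global, with $g=(1+3s)^{-1}$, $w=(1+5s)^{-1}$ and $q=\varepsilon(1+3s)^{-1/3}(1+5s)^{-3/5}$.

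For $x_0=\beta e_b$ with $\beta\ne0$, the path is $x=\beta[(1+5s)/(1+5\lambda\tau)]^{3/5}e_b$, where $s=\lambda(\tau-t)$. The controls of the first two players are $v_{1,2}=\mp\lambda q\,x_be_a$. Integration gives
\[
\Sigma_1=\Sigma_2=\lambda\,\varepsilon^2\beta^2\,\frac{(1+3\lambda\tau)^{1/3}-1}{(1+5\lambda\tau)^{6/5}},
\]
which has the stated asymptotics.
\end{proof}

\end{document}
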